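# Sharp Approximation Thresholds for Pricing in the Bipartite Influence Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher prices marketing channels for one advertiser with an unlimited budget. Each customer is reached by at most $d$ channels, and each channel activates a customer with probability at most $q$. The curvature analysis of Maehara et al. guarantees a $(1-q)^{d-1}$ fraction of the optimal profit. We study how far this guarantee can be improved in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$, and find two thresholds in the load $\lambda=qd$.

The problem is exactly solvable for $\lambda\le1$ and APX-hard for every $\lambda>1$. For $\lambda\ge1$, as $q$ and $\delta=\max\{\lambda-2,0\}$ tend to zero, the best approximation ratio is
$$1-\max\Big\{\frac{q-1/d}{2},\ \frac{\delta^3}{48}\Big\}+o(q+\delta^3).$$
We prove both the hardness result and a matching deterministic algorithm. In particular, at a fixed load, the loss vanishes with $q$ if and only if the load is at most two.

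## 1 Introduction

### Background and motivation

Maehara et al. (2017) studied how to maximize profit with item prices when buyers have submodular valuations and must receive utility-maximizing sets. Their motivating application is the sale of marketing channels in the bipartite influence model of Alon, Gamzu, and Tennenholtz (2012). For a single buyer, they gave an algorithm whose approximation ratio is one minus the curvature of the valuation. They also bounded the curvature in terms of the largest activation probability $q$ and the largest customer degree $d$. Together, these results give the ratio $(1-q)^{d-1}$.

Their NP-hardness proof sets every activation probability to one, whereas the application has small probabilities. Thus it does not tell us whether any loss is necessary in the application. When $q\to0$ and the *load* $\lambda=qd$ is fixed, their guarantee tends to $e^{-\lambda}$. We ask how much of this loss is unavoidable.

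### Our contributions

All our results concern a single buyer with an unlimited budget. Let $\rho(q,d)$ be the best polynomial-time approximation ratio. Assuming $\mathrm P\ne\mathrm{NP}$, we obtain the following.

| Load | Best ratio $\rho(q,d)$ | Statement |
|---|---|---|
| $\lambda\le1$ | $1$ | Theorem 4 |
| $1<\lambda\le2$, with $q\to0$ | $1-\frac12(q-1/d)+o(q)$ | Theorem 5 |
| $\lambda=2+\delta$, with $q,\delta\to0$ | $1-(1+o(1))\max\{q/4,\ \delta^3/48\}$ | Theorem 5 |
| $\lambda\ge3$ | $\Theta(1/\log\lambda)$ | Theorem 13 |

Our main result is the two middle rows, including their constants. Their hardness part holds even when every activation probability equals $q$ (Theorem 9). The matching algorithm allows arbitrary probabilities up to $q$ (Theorem 10).

For example, at load two the curvature guarantee tends to $e^{-2}$. The best possible ratio is $1-q/4+o(q)$. The last row is a short consequence of known work on unique coverage, and we include it to complete the picture.

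### Related work

The closest work is Maehara et al. (2017), whose characterization of optimal prices is our starting point. Sviridenko, Vondrák, and Ward (2015) obtained tight curvature-dependent ratios for submodular optimization. Their results do not apply here, since the profit is in general neither monotone nor submodular.

When all activation probabilities equal one, our problem is *unique coverage*. Demaine et al. (2008) gave a logarithmic approximation for it and related it to envy-free pricing. Guruswami and Lee (2017) proved a matching NP-hardness result, up to a constant factor, for bounded degree. These bounds do not locate the thresholds at loads one and two or determine the loss near them.

Barman, Fawzi, and Fermé (2021) showed that rounding a concave relaxation is optimal for a family of coverage problems. Our result is similar in spirit. Their rewards are monotone and concave, and their difficulty comes from a cardinality constraint. Our problem is unconstrained, and its reward is neither monotone nor concave.

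We use several known techniques. Encoding label cover by random subsets of labels follows the partition systems of Feige (1998). Simulating a real variable by many Boolean variables appears in Arora et al. (2005). Our algorithm uses the method of Frank and Wolfe (1956) and rounding by conditional expectations.

## 2 Preliminaries

In this section, we define the problem and approximate its objective by functions of the load.

### Optimal pricing problem

An instance is a simple bipartite graph between channels $V$ and customers $W$, with a rational activation probability $p_{vw}$ on each edge. We put $p_{vw}=0$ on non-edges. The buyer values $X\subseteq V$ at
$$f(X)=\sum_{w\in W}\Big(1-\prod_{v\in X}(1-p_{vw})\Big).$$
The seller chooses item prices and a set $X$ that maximizes the buyer's value minus payment. The objective is the payment.

For a vector $r$ of probabilities, let
$$P(r)=\sum_i r_i\prod_{j\ne i}(1-r_j).$$
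This is the probability that exactly one of the corresponding independent events occurs.

**Lemma 1** (Maehara et al. 2017)**.** The largest profit from selling $X$ is $h(X)=\sum_{v\in X}(f(X)-f(X\setminus v))$. It is attained by pricing $v\in X$ at $f(X)-f(X\setminus v)$ and all other channels at $+\infty$.

In our model, $h(X)=\sum_wP((p_{vw})_{v\in X})$. We write $\mathrm{OPT}=\max_Xh(X)$. The multilinear extension of $h$ is
$$H(x)=\sum_wP\big((p_{vw}x_v)_{v\in V}\big),\qquad x\in[0,1]^V.$$
By multilinearity, we can round the coordinates of any $x$ one at a time and obtain a set $X$ with $h(X)\ge H(x)$.

Fix a rational $q\in(0,1]$ and an integer $d\ge1$. Let $\mathcal I(q,d)$ be the class of instances with all probabilities at most $q$ and all customer degrees at most $d$. Let $\rho(q,d)$ be the supremum of the ratios of deterministic polynomial-time algorithms on this class. It is nonincreasing in $q$ and $d$. Throughout,
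$$\lambda=qd,\qquad \delta=\max\{\lambda-2,0\},\qquad \xi=q+\delta^3 .$$
Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

### Poisson approximation

Define $\varphi(t)=te^{-t}$ and $\chi(t)=-\varphi''(t)/2=(1-t/2)e^{-t}$. On $[0,3]$ we have
$$-e^{-2}\le\varphi'(t)\le1,\qquad \varphi(t)\le e^{-1}-c_0(t-1)^2 \tag{1}$$
for an absolute constant $c_0>0$.

**Lemma 2.** If $0\le r_i\le q\le1/2$ and $L=\sum_ir_i\le3$, then
$$P(r)=\varphi(L)+\chi(L)\sum_ir_i^2+O(q^2L).$$

The function $\varphi$ increases up to $1$ and is concave up to $2$. These two points are the source of our thresholds. To handle loads above two, put $\tau=2-\delta/2$ and
$$\psi(t)=\begin{cases}\varphi(t),&t\le\tau,\\ \varphi(\tau)+\varphi'(\tau)(t-\tau),&t>\tau.\end{cases}$$
If $\lambda\le2$, then $\psi=\varphi$ on $[0,\lambda]$.

**Lemma 3.** Let $\lambda\le3$. The function $\psi$ is concave, and $\psi\ge\varphi$ on $[0,\lambda]$. For $z\in[0,1]$,
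$$(\psi-\varphi)(\tau+3\delta z/2)=\tfrac9{16}e^{-2}\delta^3z^2(1-z)+O(\delta^4).$$
The leading term is largest at $z=2/3$, where it equals $e^{-2}\delta^3/12$.

All proofs are given in the Appendix.

## 3 Exact solvability

In this section, we determine exactly which classes can be solved optimally.

**Theorem 4.** If $qd\le1$, then selling all channels is optimal on $\mathcal I(q,d)$. If $qd>1$, then the problem is APX-hard on $\mathcal I(q,d)$.

The sample parameters of Maehara et al., $d\le100$ and $q\le0.001$, fall in the first case. Their algorithm includes $X=V$ among its candidates, so it is exact there.

## 4 Moderate load

In this section, we determine the first-order loss.

**Theorem 5.** Assume $\mathrm P\ne\mathrm{NP}$, and let
$$\ell(q,d)=\max\Big\{\frac{q-1/d}{2},\ \frac{\delta^3}{48}\Big\}.$$
For every $\varepsilon>0$ there is $\xi_0>0$ such that, whenever $\lambda\ge1$ and $\xi\le\xi_0$,
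$$|1-\rho(q,d)-\ell(q,d)|\le\varepsilon\xi .$$

**Corollary 6.** Assume $\mathrm P\ne\mathrm{NP}$ and fix a rational $\lambda>0$. Then $\rho(\lambda/d,d)\to1$ as $d\to\infty$ if and only if $\lambda\le2$.

Theorem 5 follows from Theorems 4, 9, and 10. We first present the hardness result.

### Hardness

We reduce through a continuous problem. A *term* is a list $J$ of at most $d$ variables, with repetitions allowed. Its value at $y\in[0,1]^I$ is $P((qy_i)_{i\in J})$. A *program* $F$ is a nonnegative weighted sum of terms. A term of length one has value $qy_i$, so programs may contain nonnegative linear functions.

For fixed $q$ and $d$, we require the total weight to be bounded by a constant. We also require the weights to have a polynomially bounded common denominator.

**Lemma 7.** Let $A>A'>0$ be constants. Suppose it is NP-hard to distinguish programs with $F(y)\ge A$ for some $y\in\{0,1\}^I$ from programs with $F(y)\le A'$ for all $y\in[0,1]^I$. Then every ratio greater than $A'/A$ is NP-hard to achieve on $\mathcal I(q,d)$, even when all edges have probability $q$.

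A *label cover* instance is a bipartite multigraph with a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma_v)=\sigma_u$. By the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998), for every $\eta>0$ there is $R\ge2$ for which the following two cases are NP-hard to distinguish.

- *Yes:* some labeling satisfies every edge.
- *No:* every labeling satisfies at most an $\eta^2$ fraction of the edges.

Our programs have a variable $y_0$, variables $y_{v,a}$ for right vertices $v$ and labels $a\in[R]$, and variables $z_{u,B}$ for left vertices $u$ and sets $B\subseteq[R]$. We write $y$ for the vector of all these variables.

Below, a random $u$ is the left endpoint of a uniform edge. A *$\gamma$-random* set $B$ contains each label independently with probability $\gamma$.

**Lemma 8.** Fix $\eta\in(0,1)$ and a rational $\lambda_1\in(1,2]$, and put $K_0=1+e^{-1}$. There are an integer $C\ge1$ and a constant $c>0$ with the following property. For $q\le1/2$ and $qd\ge\lambda_1$, a label cover instance can be converted in polynomial time into a program $K$ such that:

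1. In the Yes case, some Boolean $y$ has $K(y)\ge K_0-Cq$. It satisfies $y_0=1$ and $z_{u,B}=\mathbf 1[\sigma_u\in B]$ for a labeling $\sigma$.
2. In the No case, every $y$ has $K(y)\le K_0+Cq$. Moreover, either $K(y)\le K_0+Cq-c$, or
$$\mathbb E_{u,B}|z_{u,B}-\gamma|\le\eta \tag{2}$$
for every $\gamma\in[0,1]$, where $B$ is $\gamma$-random.

Thus the variables $z_{u,B}$ can be Boolean in the Yes case, but are forced close to a constant in the No case. The penalty $c$ does not depend on $q$ or $\delta$. Since the loss we seek tends to zero, $K$ enforces this behavior even when it carries a negligible share of the profit. This is why the reduction gives sharp constants.

**Theorem 9.** For every $\varepsilon>0$ there is $\xi_0>0$ such that the following holds. If $\lambda>1$, $\xi\le\xi_0$, and $\mathrm P\ne\mathrm{NP}$, then
$$\rho(q,d)\le1-\ell(q,d)+\varepsilon\xi .$$
The bound holds even for instances in which all edges have probability $q$.

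### Algorithm

For $x\in[0,1]^V$, define
$$L_w(x)=\sum_vp_{vw}x_v,\qquad S_w(x)=\sum_vp_{vw}^2x_v,\qquad T=\sum_{v,w}p_{vw},$$
$$\Phi(x)=\sum_w\Big(\psi(L_w(x))+\chi(L_w(x))S_w(x)\Big).$$
The second summand has the same order as the loss, so we keep it even though it destroys concavity. We show that an approximate stationary point of $\Phi$ suffices.

> **Algorithm 1: Pricing for moderate load**
>
> 1. Set $x=0$.
> 2. Choose $z\in\{0,1\}^V$ maximizing $\nabla\Phi(x)\cdot(z-x)$.
> 3. If this maximum exceeds $q^2T$, replace $x$ by $x+\frac{q^2}{20}(z-x)$ and return to Step 2.
> 4. Round $x$ to a set $X$ with $h(X)\ge H(x)$.
> 5. Return $X$ with the prices of Lemma 1.

**Theorem 10.** Let $q\le1/2$ and $1<\lambda\le3$. Algorithm 1 stops after $O(q^{-4})$ iterations and returns a set $X$ with
$$h(X)\ge\big(1-\ell(q,d)-O(\xi^{7/6})\big)\mathrm{OPT}.$$

An individual customer can lose more than an $\ell(q,d)$ fraction in Step 4. The next lemma charges the excess to directional derivatives, whose sums are controlled by stationarity. We interpret $0/0$ as $0$.

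**Lemma 11.** Let $L,D\ge0$.

(a) If $0<s\le1$ and $L+D\le1+s$, then
$$(2-L)\frac{LD}{L+D}\le\frac{s}{1+s}L+\frac{(1-L)D}{s}.$$

(b) If $L+D\le2$ and $0\le n\le L$, then
$$(2-L)\frac{nD}{n+D}\le\frac{L-(1-L)(L-n)}2+(1-L)D.$$

**Remark 12.** A better analysis of the algorithm of Maehara et al. would not give Theorem 10. That algorithm sorts the channels by singleton value and sells the best prefix.

Take one customer with $d$ channels of probability $q$. Add $d$ channels that each reach a private customer with probability $q/2$. For fixed $\lambda>1$ and $d\to\infty$, the optimum tends to $e^{-1}+\lambda/2$. The profit of the best prefix tends to the smaller value $\max\{e^{-1},\lambda e^{-\lambda}+\lambda/2\}$.

## 5 Large load

In this section, we transfer the known bounds for unique coverage. In *1-in-$k$ hitting set*, we are given a hypergraph with edges of size at most $k$. We seek a vertex set that meets as many edges as possible exactly once. Guruswami and Lee (2017) proved that, for an absolute constant $C'$ and every large fixed $k$, the ratio $C'/\log k$ is NP-hard to achieve.

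**Theorem 13.** For $\lambda\ge3$, we have $\rho(q,d)\ge1/(\ln\lambda+e+1)$. If $\mathrm P\ne\mathrm{NP}$, then also $\rho(q,d)=O(1/\log\lambda)$.

## 6 Conclusion

We have located the loads at which exact and asymptotically exact pricing become intractable, and we have determined the first-order loss up to and just beyond the second threshold.

Two questions remain. When $\lambda\to1$, our error term $o(q)$ may exceed $\ell(q,d)$, so we have not determined the leading term there. We also do not know the exact asymptotic ratio for a fixed $\lambda>2$. In that range the loss is constant, so our argument that Lemma 8 costs a negligible share of the profit no longer applies.

## Appendix: Omitted proofs

### Proof of Lemma 2

Put $S=\sum_ir_i^2\le qL$. Then
$$\begin{aligned}
P(r)&=\Big(\sum_i\frac{r_i}{1-r_i}\Big)\prod_i(1-r_i)\\
&=\big(L+S+O(q^2L)\big)\,e^{-L}\big(1-S/2+O(q^2)\big)\\
&=e^{-L}(L+S-LS/2)+O(q^2L).
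\end{aligned}$$
∎

### Proof of Lemma 3

The function $\psi$ is concave because $\varphi$ is concave on $[0,\tau]$ and is continued by its tangent. For $-\delta/2\le s\le\delta$, Taylor's formula gives
$$(\psi-\varphi)(2+s)=-e^{-2}\int_{-\delta/2}^s(s-u)\,ue^{-u}\,du.$$
On this interval, $ue^{-u}\le u$ and $ue^{-u}=u+O(\delta^2)$. Moreover,
$$-\int_{-\delta/2}^s(s-u)u\,du=\tfrac16(s+\delta/2)^2(\delta-s)\ge0.$$
This proves $\psi\ge\varphi$. Substituting $s=-\delta/2+3\delta z/2$ gives the expansion. ∎

### Proof of Theorem 4

Suppose $qd\le1$. The case $d=1$ is immediate, so let $d\ge2$. Consider a customer whose sold neighbors form the set $Y$, and omit the customer's index. Selling one more neighbor $v$ changes the customer's contribution by
$$p_v\prod_{u\in Y}(1-p_u)\Big(1-\sum_{u\in Y}\frac{p_u}{1-p_u}\Big).$$
The sum is at most $(d-1)q/(1-q)\le1$. Hence $h$ is monotone.

Now suppose $qd>1$. We give every edge the same probability $q'\le q$. A customer with $j$ sold neighbors then contributes $g(j)=jq'(1-q')^{j-1}$.

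**Case $d\ge3$.** Choose a rational $q'\le q$ in $(1/d,1/(d-1))$. Then $g$ has its unique maximum at $d-1$. As in Maehara et al., we reduce from positive one-in-three 3-SAT. We use its gap version: it is NP-hard to distinguish satisfiable instances from those in which every assignment violates a fixed positive fraction of the clauses (Khanna et al. 2001).

Create a channel for each variable, and regard the variable as true when the channel is unsold. Each clause becomes a customer adjacent to its three variables and to $d-3$ new channels. Each new channel also has a private customer.

Selling a new channel gains $q'$ from its private customer and loses at most $q'$ from its clause. Hence we may assume that all new channels are sold. A clause then contributes $g(d-1)$ if exactly one of its variables is true. Otherwise it contributes less by at least a positive constant. This gives a constant gap.

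**Case $d=2$.** Let $q'=\min\{q,3/4\}$ and $a=g(1)-g(2)$. Then $0<a\le g(2)$. Use the vertices of a cubic graph as channels and its $m$ edges as customers. If the unsold set $Y$ spans $e(Y)$ edges, the profit is
$$mg(2)+3a|Y|-(2a+g(2))e(Y)\le mg(2)+3a\big(|Y|-e(Y)\big),$$
with equality when $Y$ is independent.

From any $Y$ we can find an independent set of size at least $|Y|-e(Y)$. The independence number is at least $m/6$. Thus we have an L-reduction from independent set in cubic graphs, which is APX-hard (Alimonti and Kann 2000). ∎

### Proof of Corollary 6

For $\lambda\le2$, apply Theorems 4 and 5. For $\lambda>2$, choose a sufficiently small rational $\delta'\in(0,\lambda-2]$. Monotonicity and Theorem 5 give
$$\rho(\lambda/d,d)\le\rho((2+\delta')/d,d)\le1-\delta'^3/100$$
for all large $d$. ∎

### Proof of Lemma 7

Write the weight of term $J$ as $n_J/N$ with $n_J$ an integer, and let $\Omega$ bound the total weight. Fix a large constant $M$ and create the channels $I\times[M]$. Let $M_d$ be the number of tuples $(m_1,\dots,m_d)$ of distinct elements of $[M]$.

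For every term $J=(i_1,\dots,i_j)$ and every such tuple, create $n_J$ customers adjacent to $(i_1,m_1),\dots,(i_j,m_j)$. These channels are distinct. Give every edge probability $q$. The instance belongs to $\mathcal I(q,d)$ and has polynomial size.

Given $X$, let $y_i$ be the fraction of $\{i\}\times[M]$ that lies in $X$. If the indices $m_1,\dots,m_d$ were independent and uniform, the expected contribution of a customer for $J$ would be exactly $P((qy_i)_{i\in J})$. Conditioning on distinct indices changes their distribution by at most $d^2/M$ in total variation. Therefore
$$\Big|\frac{h(X)}{NM_d}-F(y)\Big|\le\frac{\Omega d^2}{M}.$$
Every Boolean $y$ arises from some $X$. For large enough $M$, an algorithm with a given ratio above $A'/A$ therefore distinguishes the two cases. ∎

In the next two proofs, every weight is a rational constant divided by the number of label cover edges, and each edge gives a constant number of terms. Hence the conditions on programs hold.

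### Proof of Lemma 8

For each edge $e=(u,v)$, consider the $2^R+1$ equations
$$\sum_ay_{v,a}=1,\qquad z_{u,B}+\sum_{a:\,\pi_e(a)\notin B}y_{v,a}=1\quad(B\subseteq[R]). \tag{3}$$
Each has the form $y(Q)=1$, where $Q$ is a set of at most $R+1$ variables and $y(Q)$ is their sum. Let $\nu(y)$ be the average of $(y(Q)-1)^2$ over all edges and their equations.

Put $\theta=(\lambda_1-1)/R$. The term for $Q$ consists of $\lfloor(1-\theta)/q\rfloor$ copies of $y_0$ and $\lfloor\theta/q\rfloor$ copies of each variable in $Q$. Its length is at most $(1+\theta R)/q\le d$. Let $K$ be $y_0$ plus the average of these terms. By Lemma 2 and (1), there is an integer $C=O(R)$ such that
$$\Big|K(y)-y_0-\mathbb E_Q\,\varphi\big((1-\theta)y_0+\theta y(Q)\big)\Big|\le Cq.$$

In the Yes case, let $\sigma$ satisfy every edge. Set $y_0=1$, $y_{v,a}=\mathbf 1[a=\sigma_v]$, and $z_{u,B}=\mathbf 1[\sigma_u\in B]$. All equations hold, which proves part 1.

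By (1), the expression $y_0+\varphi((1-\theta)y_0+\theta y(Q))$ is nondecreasing in $y_0$. Raising $y_0$ to $1$ in this expression and using (1) again gives
$$K(y)\le K_0+Cq-c_0\theta^2\nu(y).$$
Define $\nu_0$ by $(2^R+1)\sqrt{\nu_0}=\eta^2/4$, and put $c=c_0\theta^2\nu_0$. It remains to prove (2) in the No case when $\nu(y)\le\nu_0$.

Let $\zeta_e$ be the sum of the absolute errors in the equations (3) for $e$. By Cauchy–Schwarz, $\mathbb E_e\zeta_e\le\eta^2/4$.

Normalize $(y_{v,a})_a$ to a probability distribution $\bar y_v$, choosing any distribution if the vector is zero. In both cases, the $\ell_1$ change is $|\sum_ay_{v,a}-1|$. Let $\mu_e$ be the image of $\bar y_v$ under $\pi_e$. Then (3) gives
$$|z_{u,B}-\mu_e(B)|\le\zeta_e\quad\text{for all }B. \tag{4}$$

Label each $v$ randomly according to $\bar y_v$. Label each $u$ by an element $\sigma_u$ maximizing $z_{u,\{\sigma_u\}}$. By (4), edge $e$ is satisfied with probability
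$$\mu_e(\sigma_u)\ge\|\mu_e\|_\infty-2\zeta_e.$$
Since we are in the No case, it follows that $\mathbb E_e\|\mu_e\|_\infty\le3\eta^2/2$.

For a $\gamma$-random $B$, the variable $\mu_e(B)$ has mean $\gamma$ and variance $\gamma(1-\gamma)\|\mu_e\|_2^2\le\|\mu_e\|_\infty/4$. Together with (4), this yields
$$\mathbb E|z_{u,B}-\gamma|\le\frac{\eta^2}4+\frac12\sqrt{\frac{3\eta^2}2}\le\eta.$$
∎

### Proof of Theorem 9

We may assume $q\le1/2$ and $\lambda\le3$. Fix a large integer $r$ and put $\eta=1/r$. We prove one bound for each term of $\ell$. Both constructions have the form
$$F=G+\omega K,\qquad\omega=\eta/C,$$
with $K$ and $C$ from Lemma 8. The error $Cq$ in that lemma then contributes only $\eta q$ to $F$.

**The term $(q-1/d)/2$.** Note that $q-1/d=q(1-1/\lambda)$. Put $k=\lceil r/\lambda\rceil$ and $\gamma=k/r$, so that
$$1/3\le1/\lambda\le\gamma\le1/\lambda+\eta.$$
If $k=r$, then $q-1/d\le\eta q$, and the bound (5) below is trivial. Otherwise $\lambda\ge r/(r-1)$, and we apply Lemma 8 with $\lambda_1=1+1/r$.

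Choose a random $u$. Independently for each label $a$, choose a uniform $k$-element subset $A_a$ of $[r]$. For $j\in[r]$, put $B_j=\{a:j\in A_a\}$. Each $B_j$ is $\gamma$-random, and every label lies in exactly $k$ of these sets.

Form a term with $t=\lfloor1/(qk)\rfloor$ copies of each of $z_{u,B_1},\dots,z_{u,B_r}$. Its length is at most $1/(q\gamma)\le d$. Let $G$ be the expected value of this term. By Lemma 2, the term has value $\varphi(L)+\chi(L)S+O(q^2)$, where
$$L=qt\sum_jz_{u,B_j},\qquad S=q^2t\sum_jz_{u,B_j}^2\le3q .$$
Write $A_0=e^{-1}+\omega K_0=e^{-1}+O(\eta)$.

In the Yes case, exactly $k$ of the $r$ values $z_{u,B_j}$ equal one, and the others equal zero. Hence $L=1-O_r(q)$ and $S=qL$. Since $\varphi'(1)=0$ and $\chi(1)=1/(2e)$, we obtain
$$F(y)\ge A_0+\frac q{2e}-\eta q-O_r(q^2).$$

In the No case, (1) gives, for every $y$,
$$\begin{aligned}
\varphi(L)+\chi(L)S&\le\frac1e+\frac S{2e}-c_0(L-1)^2+O(q|L-1|)\\
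&\le\frac1e+\frac S{2e}+O(q^2).
\end{aligned}$$
If the first alternative of Lemma 8 holds, then $F(y)\le A_0+O(q)-\omega c$, which is at most $A_0$ for small $q$. Otherwise (2) implies $\mathbb Ez_{u,B_j}^2\le\gamma^2+2\eta$. Thus
$$\mathbb ES\le\frac q\gamma(\gamma^2+2\eta)\le q(\gamma+6\eta).$$
In both cases,
$$F(y)\le A_0+\frac{q(\gamma+6\eta)}{2e}+\eta q+O(q^2).$$
For $q$ small enough in terms of $r$, Lemma 7 now gives
$$1-\rho(q,d)\ge\frac{q(1-\gamma)}2-O(\eta q)\ge\frac{q-1/d}2-O(\eta q). \tag{5}$$

**The term $\delta^3/48$.** Suppose $\delta>0$. If $q>\delta^3$, then $(q-1/d)/2\ge q/4>\delta^3/48$, and (5) suffices. We therefore assume $q\le\delta^3$ and apply Lemma 8 with $\lambda_1=2$.

Put $\tau'=q\lfloor\tau/q\rfloor$ and $b=q\lfloor3\delta/(2q)\rfloor$. Choose nonnegative rationals $\alpha$ and $\beta$ with
$$2e^{-2}+\delta\le\alpha\le2e^{-2}+2\delta,\qquad|\beta+\varphi'(\tau)b|\le\delta^4.$$
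For a variable $z$, take the term with $\tau'/q$ copies of $y_0$ and $b/q$ copies of $z$. Its length is at most $(2+\delta)/q=d$. Let $g(y_0,z)$ be its value plus $\alpha y_0+\beta z$. Define
$$G(y)=\mathbb E_{u,B}\,g(y_0,z_{u,B}),$$
where $B$ is $(2/3)$-random.

Put $L=\tau'y_0+bz$. By (1),
$$\varphi(L)\le\varphi(\tau'+bz)+2e^{-2}(1-y_0).$$
Since $\chi(2)=0$, the second summand in Lemma 2 is $O(q\delta+q(1-y_0))$. For small $\delta$, the margin $\delta$ in $\alpha$ absorbs the part $O(q(1-y_0))$. Hence
$$g(y_0,z)\le\alpha+\varphi(\tau'+bz)+\beta z+O(\delta^4),$$
with equality up to $O(\delta^4)$ when $y_0=1$.

The function $t\mapsto\varphi(t)-\varphi'(\tau)t$ has derivative $O(\delta^2)$ within distance $O(\delta)$ of $2$. Moving its argument from $\tau'+bz$ to $\tau+3\delta z/2$ therefore changes it by $O(q\delta^2)$. By Lemma 3,
$$g(y_0,z)\le A_1-\tfrac9{16}e^{-2}\delta^3z^2(1-z)+O(\delta^4), \tag{6}$$
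where
$$A_1=\alpha+\varphi(\tau)+\varphi'(\tau)(\tau'-\tau)=4e^{-2}+O(\delta).$$
Again, (6) is an equality up to $O(\delta^4)$ when $y_0=1$.

Write $A_2=A_1+\omega K_0=4e^{-2}+O(\delta+\eta)$. In the Yes case, every $z$ is Boolean, so
$$F(y)\ge A_2-O(\delta^4+\eta\delta^3).$$

In the No case, the first alternative of Lemma 8 costs $\omega c$, which exceeds $\delta^3$ for small $\delta$. In the second alternative, (2) gives $\mathbb E[z^2(1-z)]\ge4/27-\eta$, because $z^2(1-z)$ is 1-Lipschitz on $[0,1]$. In both cases, (6) yields
$$F(y)\le A_2-\frac{e^{-2}\delta^3}{12}+O(\delta^4+\eta\delta^3).$$
By Lemma 7,
$$1-\rho(q,d)\ge\delta^3\Big(\frac1{48}-O(\delta+\eta)\Big). \tag{7}$$

The theorem follows from (5) and (7) by choosing first $r$ and then $\xi_0$. ∎

### Proof of Lemma 11

(a) The case $L=0$ is immediate. Otherwise put $r=D/L$ and $m(r)=r/s-r/(1+r)$. After division by $L$, the claim becomes
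$$\frac{r-s}{(1+r)(1+s)}\le(1-L)\,m(r).$$
Since $s\le1$, the function $m$ is nonnegative and nondecreasing on $[0,\infty)$. Also $m(s)=1/(1+s)$. The assumption $L(1+r)\le1+s$ gives $1-L\ge(r-s)/(1+r)$. Therefore
$$(1-L)\,m(r)\ge\frac{r-s}{1+r}\,m(r)\ge\frac{r-s}{1+r}\,m(s).$$

(b) The cases $L=0$ and $L=2$ are immediate. Fix $L\in(0,2)$ and define
$$\Gamma(n,D)=(2-L)\frac{nD}{n+D}-(1-L)\Big(\frac n2+D\Big).$$
We must show $\Gamma\le L^2/2$ on the rectangle $[0,L]\times[0,2-L]$. The function $\Gamma$ is homogeneous of degree one. Hence a positive maximum is attained on the side $n=L$ or the side $D=2-L$. On the latter side, $n+D\le2$, so
$$\frac{\partial\Gamma}{\partial n}\ge\frac{(2-L)^3}4-\frac{1-L}2\ge0.$$
The last inequality is clear for $L\ge1$, and for $L<1$ it follows from $(2-L)^3\ge3(1-L)$. It thus suffices to consider $n=L$, which is part (a) with $s=1$. ∎

### Proof of Theorem 10

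Write $\Lambda_w=L_w(\mathbf1)\le\lambda$, so that $T=\sum_w\Lambda_w$. We omit the index $w$ when we consider one customer. At $x=\mathbf1/6$, each customer contributes at least $(\Lambda/6)(1-\Lambda/6)\ge\Lambda/12$ to $H$. Hence
$$T\le12\,\mathrm{OPT}. \tag{8}$$

**Running time.** On $[0,3]$, the derivative $\psi'$ is 2-Lipschitz, $|\chi'|\le3/2$, and $|\chi''|\le2$. Along a segment in the cube, parametrized by $[0,1]$, the derivative of $\Phi$ therefore has Lipschitz constant at most
$$\sum_w\big(2\Lambda_w^2+2q\Lambda_w^3+3q\Lambda_w^2\big)\le20T.$$
Each update thus increases $\Phi$ by at least $q^4T/40$. Since $\Phi(0)=0$ and $\Phi\le2T$, there are $O(q^{-4})$ updates. It suffices to compute gradients with $\ell_1$ error $q^2T/10$, which changes only the constants.

From now on, $x$ is the final point. Write $L=L_w(x)$, $S=S_w(x)$, and $D=\Lambda-L$. For every $z\in[0,1]^V$, we have
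$$\nabla\Phi(x)\cdot(z-x)\le O(q^2T). \tag{9}$$
The summands $\chi(L)S$ contribute $O(qT)$ to this derivative. Hence
$$\sum_w\psi'(L_w)\big(L_w(z)-L_w\big)\le O(qT). \tag{10}$$

**Comparison with the optimum.** Let $z$ be the indicator vector of an optimal set. By Lemmas 2 and 3, $\mathrm{OPT}\le\Phi(z)+O(q^2T)$.

Put $L'=L_w(z)$, $S'=S_w(z)$, and $\Delta=L'-L$. The contribution of $w$ to $\Phi(z)-\Phi(x)-\nabla\Phi(x)\cdot(z-x)$ is
$$\big[\psi(L')-\psi(L)-\psi'(L)\Delta\big]+\big[(\chi(L')-\chi(L))S'-\chi'(L)S\Delta\big].$$
The second bracket is $O(q\Lambda|\Delta|)$. The first is the integral of $|L'-t|\,\psi''(t)$ over the interval between $L$ and $L'$, and this integrand is nonpositive.

Let $a=\min\{L,L'\}$ and $g=\max\{|\Delta|-3\delta/2,0\}$. If $g>0$, then $a+g\le\tau$. For $t\in(a,a+g)$, we then have
$$\psi''(t)\le-e^{-2}(a+g-t),\qquad|L'-t|\ge\min\{t-a,\ a+g-t\}.$$
Thus the first bracket is at most $-e^{-2}g^3/8$. The two brackets sum to at most
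$$O\big(q\Lambda(\delta+g)\big)-e^{-2}g^3/8\le O\big((q\delta+q^{3/2})\Lambda\big).$$
Summing over the customers and using (9), we obtain
$$\mathrm{OPT}\le\Phi(x)+O(\xi^{7/6}T). \tag{11}$$

**The rounding loss.** By Lemma 2, $\Phi(x)-H(x)=\sum_wR_w+O(q^2T)$, where
$$R_w=(\psi-\varphi)(L)+\chi(L)\sum_vp_v^2x_v(1-x_v).$$
We claim that
$$\sum_wR_w\le\ell\sum_w\varphi(L_w)+O(\xi^{7/6}T), \tag{12}$$
where $\ell=\ell(q,d)$.

For any set $A$ of channels, put $n=\sum_{v\in A}p_vx_v$. Then $\sum_{v\in A}p_v\le n+D$, so Cauchy–Schwarz gives
$$\sum_{v\in A}p_vx_v(1-x_v)\le n-\frac{n^2}{n+D}=\frac{nD}{n+D}. \tag{13}$$

*Case $\lambda\le2$.* Here $\psi=\varphi$ and $\chi(L)\ge0$. Let $s=\max\{\lambda-1,\sqrt q\}$. Apply (13) with $A=V$, and multiply Lemma 11(a) by $qe^{-L}/2$. This gives
$$R_w\le\frac{qs}{2(1+s)}\varphi(L)+\frac q{2s}\varphi'(L)D.$$
The first coefficient is at most $\ell+q^{3/2}$. By (10) with $z=\mathbf1$, the last terms sum to at most $O(q^2T/s)=O(q^{3/2}T)$. This proves (12) in this case.

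*Case $\lambda>2$.* Here $\ell\ge\max\{q/4,\delta^3/48\}$. Let
$$A=\{v:x_v<1-\sqrt\delta\},\qquad n=\sum_{v\in A}p_vx_v,\qquad m=L-n.$$
We show that every customer satisfies
$$R_w\le\ell\big(\varphi(L)-\psi'(L)m\big)+\frac q2\psi'(L)D+O(\xi\sqrt\delta\,\Lambda). \tag{14}$$

First suppose $L>\tau$. Then $\Lambda\ge3/2$, $D\le3\delta/2$, and $n\le D/\sqrt\delta=O(\sqrt\delta)$. It follows that
$$\varphi(L)-\psi'(L)m=4e^{-2}+O(\sqrt\delta).$$
By Lemma 3 and $\sum_vp_v^2x_v(1-x_v)\le qD$, we have $R_w\le e^{-2}\delta^3/12+O(\delta^4+q\delta)$. Now (14) follows from $\ell\ge\delta^3/48$.

Next suppose $L\le\tau$. Then $\psi$ and $\varphi$ agree at $L$, as do their derivatives, and $\chi(L)\ge0$. Put $\bar D=\min\{D,2-L\}$, so that $0\le D-\bar D\le\delta\Lambda$.

The channels outside $A$ contribute at most $\sqrt\delta\,\Lambda$ to $\sum_vp_vx_v(1-x_v)$. The right side of (13) is 1-Lipschitz in $D$. Hence (13) and Lemma 11(b), applied with $\bar D$, give
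$$\begin{aligned}
R_w&\le q\chi(L)\frac{n\bar D}{n+\bar D}+O(q\sqrt\delta\,\Lambda)\\
&\le\frac q4\big(\varphi(L)-\varphi'(L)m\big)+\frac q2\varphi'(L)D+O(q\sqrt\delta\,\Lambda).
\end{aligned}$$
Since $0\le m\le L$, the quantity $\varphi(L)-\varphi'(L)m=e^{-L}(L-(1-L)m)$ is nonnegative. We may therefore replace $q/4$ by $\ell$, which proves (14).

We now apply (10) twice. Taking $z=\mathbf1$ gives $\sum_w\psi'(L_w)D_w\le O(qT)$. Taking $z$ equal to $x$ on $A$ and zero elsewhere gives $-\sum_w\psi'(L_w)m_w\le O(qT)$. Summing (14) then proves (12), because $\ell=O(\xi)$ and $\sqrt\delta\le\xi^{1/6}$.

**Conclusion.** Lemma 2 gives
$$\sum_w\varphi(L_w)=H(x)+O(qT)\le\mathrm{OPT}+O(qT).$$
Combining this with (8), (11), and (12), we obtain
$$h(X)\ge H(x)\ge\big(1-\ell-O(\xi^{7/6})\big)\mathrm{OPT}.$$
∎

### Proof of Theorem 13

For the algorithm, we use the standard method of sampling at several densities. Let $k=\lceil\lambda\rceil$, and define
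$$F_w(t)=1-\prod_v(1-tp_{vw}).$$
This function is concave on $[0,1]$, and $H(t\mathbf1)=\sum_wtF_w'(t)$.

At $t=1/k$, all probabilities $tp_{vw}$ are at most $1/d$. Since $(1-1/d)^{d-1}\ge1/e$, we have $\sum_wF_w(1/k)\le eH(\mathbf1/k)$. By concavity,
$$\mathrm{OPT}\le\sum_wF_w(1)\le eH(\mathbf1/k)+\sum_{j=1}^{k-1}\frac{H(j\mathbf1/k)}j.$$
Rounding the best point $j\mathbf1/k$ gives the stated ratio.

For hardness, take an instance of 1-in-$\lfloor\lambda\rfloor$ hitting set. Replace each vertex by $m=\lfloor1/q\rfloor$ channels. Each hyperedge becomes a customer adjacent, with probability $q$, to all copies of its vertices. Its degree is at most $m\lambda\le d$.

Selling all copies of a vertex set earns $mq(1-q)^{m-1}\ge1/(2e)$ from every hyperedge that the set meets exactly once.

Conversely, given $X$, activate each channel of $X$ independently with probability $q$. Let $Y$ be the set of vertices with an active copy. The expected number of hyperedges that $Y$ meets exactly once is at least $h(X)$. The vertices enter $Y$ independently, so conditional expectations find a set that attains at least this number.

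Hence a ratio $\rho$ for pricing gives a ratio $\rho/(2e)$ for 1-in-$\lfloor\lambda\rfloor$ hitting set. The result of Guruswami and Lee proves the claim for large $\lambda$, and the claim is trivial for bounded $\lambda$. ∎
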